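# Exact Clustering in Networks of Analytic Passive Agents using Flow Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf and Zelazo used weak automorphisms to give a sufficient condition for steady-state clustering in diffusively coupled networks of maximally equilibrium independent passive SISO systems. We replace weak automorphisms by a partition of the edges. On a connected graph, under a uniqueness assumption, this partition forces all of their clusters and in some networks larger ones. If the agents are integrators or have real-analytic steady-state maps defined around zero input, the criterion is exact: for almost all controllers in an explicit family, no other agents cluster. The agents are fixed and may be heterogeneous. When they share one nonconstant analytic map up to output offsets, these clusters depend on the map only through whether it is linear, odd and nonlinear, or not odd. We describe all three patterns combinatorially.

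## I. Introduction

Passivity makes it possible to analyze a multi-agent system through the input-output behavior of its parts [2]. For maximally equilibrium independent passive (MEIP) systems, the steady-states of the network solve a pair of dual network optimization problems [3]. The clustering problem asks which agents have equal outputs in these steady-states.

Sharf and Zelazo [1] showed that agents related by a weak automorphism cluster together. Their later work asserts that the converse holds almost surely in homogeneous networks [4], which Example 1 below disproves. Synchrony without symmetry is well known elsewhere. It arises from balanced colorings [5], from external equitable partitions [6] and, for odd vector fields, from odd-balanced partitions [7]. In convex optimization, averaging over a partition can likewise replace averaging over a group [8], [9]. Converse results are also known: rigid synchrony of a hyperbolic equilibrium is balanced [10], as is synchrony for generic vector fields [11].

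These converses perturb the whole vector field, including the internal dynamics. In cooperative control the agents are given, and only the controllers can be chosen. This changes the answer, because particular agents can force clusters that no equitable partition explains. The contributions of this paper are as follows.

- We define flow partitions of the edges and show that, under a uniqueness assumption, they force clustering of arbitrary MEIP agents (Theorem 2). This contains the clustering given by weak automorphisms and by equitable partitions.
- For every fixed collection of analytic agents, we prove that these are exactly the clusters for almost all controllers in an explicit family (Theorem 3).
- For agents sharing a nonconstant analytic steady-state map up to output offsets, we prove that only three such cluster patterns are possible for given graph data and offsets (Theorem 4).

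The first result adapts the averaging method of [8], [9]. The second and third are the main results and, to our knowledge, are new.

Section II reviews the network model. Section III proves the results, and Section IV applies them to grids and to cluster synthesis.

*Notations.* The graph $\mathcal G=(\mathbb V,\mathbb E)$ is directed, has $n\ge2$ vertices, $m$ edges and no loops, and is connected when directions are ignored. Opposite edges are allowed. The incidence matrix satisfies $(\mathcal E^Ty)_e=y_i-y_j$ for an edge $e$ from $i$ to $j$. The Laplacian $L=\mathcal E\mathcal E^T$ has kernel $\mathbb R\mathbf 1$. We write $\mathbf 1_Q$ for the indicator vector of a set $Q$. For $Q\subseteq\mathbb E$, the *net degree* of $i$ in $Q$ is $(\mathcal E\mathbf 1_Q)_i$. Products and powers of vectors are entrywise. We use the fact that a real-analytic function on a connected open set either vanishes identically or has a zero set of measure zero.

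## II. Background: Passivity and Network Optimization

### A. MEIP Systems

The *steady-state relation* of a SISO system is the set of its constant input-output pairs. The system is (output-strictly) MEIP if this relation is maximally monotone and the system is (output-strictly) passive with respect to each pair [3]. The relation is then the subdifferential of a closed proper convex function, and its inverse is the subdifferential of the conjugate function [12]. Two systems are *weakly equivalent* if they have the same relation [1].

**Definition 1.** An MEIP agent is *analytic* if its relation is either the graph of a real-analytic function on an open interval containing $0$, or the relation $\{0\}\times\mathbb R$. In the second case we call it an *integrator*.

### B. Diffusively Coupled Networks

Each vertex $i$ carries an MEIP agent with relation $k_i=\partial K_i$. Each edge $e$ carries an MEIP controller with relation $\gamma_e=\partial\Gamma_e$. Let $k,\gamma$ be the stacked relations, and let $K=\sum_iK_i$ and $\Gamma=\sum_e\Gamma_e$. A *steady-state* is a solution of
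$$y\in k(u),\qquad \zeta=\mathcal E^Ty,\qquad \mu\in\gamma(\zeta),\qquad u=-\mathcal E\mu. \tag{1}$$
Convergence under output-strict passivity is treated in [3]. Our statements concern (1), so they apply to the limit of any trajectory that converges to a steady-state.

We fix a coloring of the edges and always require controllers of the same color to be weakly equivalent. A *weak automorphism* is an automorphism of the colored directed graph that sends each agent to a weakly equivalent one.

When all $\gamma_e$ are odd, [1] also allows automorphisms that reverse edges. To include this case, replace each edge by two opposite edges with relation $\gamma_e/2$. This leaves the steady-state outputs unchanged.

**Assumption 1.** Either every set $k_i(u_i)$ has at most one element, or every set $\gamma_e^{-1}(\mu_e)$ has at most one element.

Under this assumption all steady-states have the same $\zeta$. Indeed, the difference of two steady-states satisfies $\sum_i\Delta u_i\Delta y_i+\sum_e\Delta\mu_e\Delta\zeta_e=0$. Each term is nonnegative, so each vanishes. The first alternative then gives $\Delta y=0$, and the second gives $\Delta\zeta=0$.

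**Theorem 1** ([1, Theorems 2 and 3]). *Under Assumption 1, every steady-state output is constant on the orbits of the weak automorphism group.*

In [1] the hypothesis is that either the agents or the controllers are output-strictly MEIP. For agents, this implies the first alternative of Assumption 1. For controllers, the proof in [1] uses strict convexity of $\Gamma_e$, which is the second alternative. Output-strict passivity of the controllers alone does not suffice: two integrators joined by the odd dead-zone $\mu=\operatorname{sign}(\zeta)\max(|\zeta|-1,0)$ have the steady-state output $(0,1/2)$.

We will work with the agents' part of the optimal flow problem of [3],
$$H(\mu)=K(-\mathcal E\mu).$$
We assume $H\not\equiv+\infty$, since otherwise (1) has no solution. Let $R(z)$ be the unique minimizer of $H(\mu)+\frac12\|\mu-z\|^2$. Equivalently,
$$\mu=R(z)\iff z-\mu\in\partial H(\mu). \tag{2}$$

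**Proposition 1.** *The equality $\partial H(\mu)=-\mathcal E^Tk(-\mathcal E\mu)$ holds whenever $k(-\mathcal E\mu)\ne\emptyset$. If all agents are analytic, it holds for every $\mu$, and $R$ is real-analytic on $\mathbb R^m$.*

*Proof.* Let $u=-\mathcal E\mu$ with $k(u)\neq\emptyset$. The directional derivative of $K_i$ at $u_i$ is the support function of the closed interval $k_i(u_i)$. Hence the directional derivative of $H$ at $\mu$ is the support function of $-\mathcal E^Tk(u)$. This set is a polyhedron, so it is closed and equals $\partial H(\mu)$. For analytic agents, $0$ is in the relative interior of $\operatorname{dom}K$, so the chain rule holds everywhere [12, Theorem 23.9].

If all agents are integrators, $R$ is the orthogonal projection onto $\ker\mathcal E$. Otherwise consider
$$u+Ly+\mathcal Ez=0,\qquad y\in k(u).$$
By (2) and the chain rule, this system has a solution for every $z$, and every solution satisfies $R(z)=z+\mathcal E^Ty$. Take as unknowns $y_i$ for the integrators and $u_i$ for the other agents.

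A vector in the kernel of the Jacobian gives $\delta u+L\,\delta y=0$ with $\delta y^T\delta u\ge0$. Thus $\delta y$ is constant and $\delta u=0$. At an agent that is not an integrator, $\delta y_i=k_i'(u_i)\delta u_i=0$, so $\delta y=0$. The analytic implicit function theorem now applies. ∎

## III. Flow Partitions and Clustering in Multi-Agent Systems

### A. The Flow Partitions of a Multi-Agent System

All edge partitions below have single-colored classes. For such a partition $\mathcal Q$, define
$$U_{\mathcal Q}=\operatorname{span}\{\mathbf 1_Q:Q\in\mathcal Q\},\qquad F_{\mathcal Q}=\mathcal EU_{\mathcal Q},\qquad W_{\mathcal Q}=\{y:\mathcal E^Ty\in U_{\mathcal Q}\}.$$
Let $P_{\mathcal Q}$ be the orthogonal projection onto $U_{\mathcal Q}$, which averages over each class. We omit the subscript when it is clear. Since $LW\subseteq F$,
$$\dim W\le\dim F+1,\qquad \mathbf 1\in W,\qquad \mathbf 1\perp F. \tag{3}$$

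**Definition 2.** The partition $\mathcal Q$ is a *flow partition* if $H(P\mu)\le H(\mu)$ for all $\mu$.

This depends only on the colored graph and the agents' relations.

**Proposition 2.** *Conditions (i) and (ii) below are equivalent. If the agents are analytic and none is an integrator, they are also equivalent to (iii).*

(i) *$\mathcal Q$ is a flow partition.*

(ii) *$R(U)\subseteq U$.*

(iii) *$k(u)\in W$ for every $u\in F\cap\operatorname{dom}k$.*

The first equivalence is a case of a classical invariance criterion for subdifferentials [13]. Condition (iii) is the gradient condition in the reduction colorings of [9], applied to $H$.

*Proof.* Assume (i) and let $z\in U$. Replacing $\mu$ by $P\mu$ increases neither $H(\mu)$ nor $\|\mu-z\|$. Uniqueness of the minimizer gives (ii).

Assume (ii). The restriction $h=H|_U$ is closed and convex, and it is proper because $R(0)\in U$. Let $\nu,g\in U$ with $g\in\partial h(\nu)$. Then $\nu$ minimizes $H+\frac12\|\cdot-\nu-g\|^2$ over $U$. The global minimizer $R(\nu+g)$ lies in $U$, so it equals $\nu$, and $g\in\partial H(\nu)$. Therefore
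$$H(\mu)\ge h(\nu)+g^T(P\mu-\nu)\quad\text{for all }\mu.$$
A closed proper convex function is the supremum of its supporting affine functions. Taking the supremum over $(\nu,g)$ gives (i).

Now let the agents be analytic, with no integrators. Under (i), each $\mu\in U$ minimizes $H$ over $\mu+U^\perp$. If $-\mathcal E\mu\in\operatorname{dom}k$, the gradient $-\mathcal E^Tk(-\mathcal E\mu)$ therefore lies in $U$. This is (iii).

Finally, assume (iii), take $z\in U$, and let $\mu$ minimize $H+\frac12\|\cdot-z\|^2$ over $U$. Since $0$ is interior to $\operatorname{dom}H$, some $g\in\partial H(\mu)$ satisfies $g+\mu-z\in U^\perp$. Proposition 1 and (iii) give $g\in U$. Hence $g+\mu-z=0$, and $R(z)=\mu\in U$. ∎

The partition into single edges is a flow partition. The intersection $U_{\mathcal Q}\cap U_{\mathcal Q'}$ is the subspace of the finest common coarsening of $\mathcal Q$ and $\mathcal Q'$, and (ii) is preserved by intersections. So there is a unique coarsest flow partition $\mathcal Q_*$. We denote its subspaces by $U_*,F_*,W_*$.

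**Definition 3.** Let $\mathcal Y=\{y\in W_*: y\in k(u)\text{ for some }u\in F_*\}$. Agents $i$ and $j$ are *flow-exchangeable*, written $i\sim j$, if $y_i=y_j$ for all $y\in\mathcal Y$.

For analytic agents with no integrators, $\mathcal Q_*$ can be found by refinement. Start from the color classes. Split each class of the current partition $\mathcal Q$ according to the functions
$$\mu\mapsto\big(\mathcal E^Tk(-\mathcal E\mu)\big)_e,\qquad \mu\in U_{\mathcal Q}, \tag{4}$$
and repeat. By (iii) and induction, $U_{\mathcal Q}\subseteq U_*$ at every step. After at most $m$ rounds nothing splits. Then (iii) holds, so $\mathcal Q=\mathcal Q_*$.

### B. Steady-State Clustering

**Theorem 2.** *Consider any MEIP agents and controllers. If the network has a steady-state, then it has one with output in $\mathcal Y$. Under Assumption 1, every steady-state satisfies $y_i=y_j$ whenever $i\sim j$.*

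*Proof.* Let $(u,y,\zeta,\mu)$ solve (1). Put $P=P_{\mathcal Q_*}$, $\bar\mu=P\mu$ and $\bar u=-\mathcal E\bar\mu$. The subgradient inequalities give
$$K(\bar u)\ge K(u)-\zeta^T(\bar\mu-\mu),\qquad \Gamma^\star(\bar\mu)\ge\Gamma^\star(\mu)+\zeta^T(\bar\mu-\mu).$$
On the other hand, $K(\bar u)\le K(u)$ by Definition 2, and $\Gamma^\star(\bar\mu)\le\Gamma^\star(\mu)$ by Jensen's inequality on each class. Both displayed inequalities are therefore equalities. Hence $y\in k(\bar u)$ and $\zeta\in\gamma^{-1}(\bar\mu)$.

The interval $\gamma_e^{-1}(\bar\mu_e)$ is the same for all edges of a class, so $P\zeta\in\gamma^{-1}(\bar\mu)$. Moreover, for every $\nu$,
$$H(\nu)\ge H(P\nu)\ge H(\bar\mu)-\zeta^T(P\nu-\bar\mu)=H(\bar\mu)-(P\zeta)^T(\nu-\bar\mu).$$
Thus $-P\zeta\in\partial H(\bar\mu)$. By Proposition 1, $P\zeta=\mathcal E^T\bar y$ for some $\bar y\in k(\bar u)$. Then $(\bar u,\bar y,P\zeta,\bar\mu)$ is a steady-state with $\bar y\in\mathcal Y$.

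Under Assumption 1 we have $\mathcal E^Ty=\mathcal E^T\bar y$, so $y-\bar y$ is constant. ∎

To compare this with Theorem 1, we use a directed, colored form of the external equitable partitions of [6]. Let $d_c^+(i,B)$ count the edges of color $c$ from $i$ to $B\subseteq\mathbb V$, and let $d_c^-(i,B)$ count those from $B$ to $i$.

**Definition 4.** A vertex partition $\mathcal P$ is *equitable* if the agents in each cell are weakly equivalent and, for all colors $c$, cells $A$ and vertices $i\in A$:

(E1) $d_c^+(i,A)=d_c^-(i,A)$;

(E2) $d_c^\pm(i,B)=d_c^\pm(j,B)$ for all $j\in A$ and all cells $B\ne A$.

For a subspace $X\subseteq\mathbb R^n$, let $\mathcal Q(X)$ group the edges by color and by the functional $x\mapsto(\mathcal E^Tx)_e$ on $X$. Then $X\subseteq W_{\mathcal Q(X)}$. Any $\mathcal Q$ with $X\subseteq W_{\mathcal Q}$ refines $\mathcal Q(X)$, so
$$F_{\mathcal Q}\subseteq X\subseteq W_{\mathcal Q}\quad\Longrightarrow\quad F_{\mathcal Q(X)}\subseteq X. \tag{5}$$

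**Proposition 3.** *Let $X=X_{\mathcal P}$ be the space of vectors constant on the cells of $\mathcal P$. Conditions (E1) and (E2) hold if and only if $F_{\mathcal Q(X)}\subseteq X$. If $\mathcal P$ is equitable, then agents in the same cell are flow-exchangeable.*

*Proof.* For each color $c$, the classes of $\mathcal Q(X)$ are of two kinds. The edges from $A$ to $B\neq A$ form a class, with net degree $d_c^+(i,B)$ on $A$, $-d_c^-(i,A)$ on $B$, and zero elsewhere. The edges inside cells form one class, with net degree $d_c^+(i,A)-d_c^-(i,A)$ on $A$. The latter sums to zero over $A$, so it is constant on $A$ only if it vanishes. This proves the equivalence.

Let $\mathcal P$ be equitable, take $\mathcal Q=\mathcal Q(X)$, and let $M$ be the orthogonal projection onto $X$. The inclusions $\mathcal EU\subseteq X$ and $\mathcal E^TX\subseteq U$ give $\mathcal EP=M\mathcal EP=M\mathcal E$. By Jensen's inequality on each cell,
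$$H(P\mu)=K(-M\mathcal E\mu)\le H(\mu).$$
So $\mathcal Q$ is a flow partition, and $\mathcal Y\subseteq W_*\subseteq W$. For $y\in W$ we have $\mathcal E^Ty=P\mathcal E^Ty=\mathcal E^TMy$. Hence $y-My$ is constant, and $y\in X$. ∎

The orbits of the weak automorphism group form an equitable partition. Indeed, each $d_c^\pm(\cdot,B)$ is constant on an orbit $A$, and counting the edges inside $A$ in two ways gives (E1). Theorem 2 therefore contains Theorem 1.

**Example 1.** Take two directed triangles sharing a vertex, with one color and weakly equivalent agents. There are three orbits, but the one-cell partition is equitable. Under Assumption 1, every steady-state is a consensus. So the orbits need not be the clusters, even for generic controllers.

### C. Exactness for Fixed Agents

For each color $c$, fix a real-analytic nominal controller $\gamma_c^0:\mathbb R\to\mathbb R$ whose derivative lies between two positive constants, such as $\gamma_c^0(\zeta)=\zeta$. Consider the static controllers
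$$\gamma_{c,\theta}(\zeta)=\gamma_c^0(\zeta)+\sum_{l=1}^m\frac{\theta_{c,l}}{l+\exp(-\zeta)},\qquad \theta\in\Theta=\{\theta:\text{all }\theta_{c,l}>0\}. \tag{6}$$
They are strictly increasing and Lipschitz. Hence they are output-strictly MEIP and satisfy Assumption 1.

**Theorem 3.** *Fix any analytic agents. For every $\theta\in\Theta$, the network with controllers (6) has a steady-state. For all $\theta$ outside a relatively closed subset of $\Theta$ of measure zero, every steady-state satisfies*
$$y_i=y_j\iff i\sim j.$$

As in the rigid equilibrium theorem of [10], the proof moves the steady-state through an open part of a synchrony subspace. Here that subspace lies in the edge space, where perturbing the controllers is enough.

*Proof.* The function $\Gamma^\star$ is finite, differentiable and strongly convex, so $H+\Gamma^\star$ has a unique minimizer $\mu(\theta)$. Put $\zeta(\theta)=\gamma_\theta^{-1}(\mu(\theta))$. The minimizer is characterized by $-\zeta\in\partial H(\mu)$. By Proposition 1, a steady-state exists, and every steady-state has these values of $\mu$ and $\zeta$. By (2), $z(\theta)=\mu(\theta)-\zeta(\theta)$ is the unique solution of
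$$R(z)-\gamma_\theta\big(R(z)-z\big)=0. \tag{7}$$

The Jacobian of (7) in $z$ is $J=D+G(I-D)$, where $D$ is the Jacobian of $R$ and $G$ is positive diagonal. Monotonicity of $\partial H$ and (2) give $(Dx)^T(I-D)x\ge0$ for all $x$. If $Jx=0$ and $w=(I-D)x$, then $w^TGw=-w^TDx\le0$. This forces $w=0$, then $Dx=0$, and so $x=0$. Thus $J$ is invertible, and $z,\mu,\zeta$ are analytic on $\Theta$.

Let $\mathcal Q$ group edges $e,f$ when they have the same color and $\zeta_e\equiv\zeta_f$ on $\Theta$. Then $\zeta(\theta)$, $\mu(\theta)$ and $z(\theta)$ lie in $U=U_{\mathcal Q}$ for every $\theta$. By analyticity, there is a $\theta_0$ at which distinct classes of the same color have distinct values of $\zeta$.

At $\theta_0$ we have $\partial_\theta z=J^{-1}C$. The row of $C$ for an edge $e$ of color $c$ has entries $1/(l+\exp(-\zeta_e))$ in the columns $(c,l)$ and zeros elsewhere. Taking one row per class gives a Cauchy matrix of full row rank for each color. Hence $\partial_\theta z$ has rank $\dim U$. The map $z:\Theta\to U$ is therefore a submersion at $\theta_0$, and its image contains a nonempty open subset $O$ of $U$.

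Since $R(z(\theta))=\mu(\theta)\in U$, we have $R(O)\subseteq U$. Analyticity gives $R(U)\subseteq U$. By Proposition 2, $\mathcal Q$ is a flow partition, so $U_*\subseteq U$.

Fix $i,j$. Summing along a path gives a linear functional $\ell$ with $y_i-y_j=\ell(\mathcal E^Ty)$ for all $y$. Suppose that $\ell(\zeta(\theta))\equiv0$. Then $\ell(R(z)-z)$ vanishes on $O$, and hence on $U$. Take any $y\in\mathcal Y$, say $y\in k(-\mathcal E\mu)$ with $\mu\in U_*$. The point $z=\mu-\mathcal E^Ty$ lies in $U_*$, and $R(z)=\mu$ by (2). Thus $y_i-y_j=\ell(R(z)-z)=0$, which shows $i\sim j$.

Consequently, for each pair $i\not\sim j$, the analytic function $\ell(\zeta(\theta))$ is not identically zero. Remove the finitely many zero sets of these functions from $\Theta$. Theorem 2 gives the other implication. ∎

### D. Homogeneous Networks and the Three Cluster Patterns

We now describe flow-exchangeability explicitly for the following agents. The weakly homogeneous case corresponds to constant $b$ and one color.

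**Assumption 2.** The agents are analytic, with $k_i=b_i+\kappa$ for constants $b_i$ and a nonconstant function $\kappa$ with $\kappa(0)=0$.

We call $\kappa$ *odd* if its Taylor series at $0$ has only odd powers. The next definition is a directed, colored version of the odd-balanced partitions of Neuberger, Sieben and Swift [7].

**Definition 5.** Let $\mathcal P$ be a vertex partition with an involution $A\mapsto A^\dagger$ of its cells that fixes at most one cell. Put
$$X_{\mathcal P}^\dagger=\{x: x_i=-x_j\text{ whenever }i\in A,\ j\in A^\dagger\}.$$
The partition is *mirror-equitable* if $b\in X_{\mathcal P}^\dagger+\mathbb R\mathbf 1$, condition (E1) holds, and for all colors $c$, cells $B\ne A$ and vertices $i\in A$:

(M1) if $A\ne A^\dagger$, then $d_c^\pm(i,B)=d_c^\mp(j,B^\dagger)$ for all $j\in A^\dagger$;

(M2) if $A=A^\dagger$, then $d_c^+(i,B)=d_c^-(i,B^\dagger)$.

**Proposition 4.** *Let $X=X_{\mathcal P}^\dagger$. Conditions (E1), (M1) and (M2) hold if and only if $F_{\mathcal Q(X)}\subseteq X$. If Assumption 2 holds with $\kappa$ odd and $\mathcal P$ is mirror-equitable, then agents in the same cell are flow-exchangeable.*

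*Proof.* For each color $c$, the edges inside cells form one class of $\mathcal Q(X)$, which gives (E1) as before. Every other class consists of the edges from $A$ to $B$ and those from $B^\dagger$ to $A^\dagger$, for some $A\neq B$. Its net degree is
$$d_c^+(\cdot,B)\text{ on }A,\quad -d_c^-(\cdot,B^\dagger)\text{ on }A^\dagger,\quad -d_c^-(\cdot,A)\text{ on }B,\quad d_c^+(\cdot,A^\dagger)\text{ on }B^\dagger.$$
The two contributions on a fixed cell are added, and if $B=A^\dagger$ only the first two are present. These vectors all lie in $X$ exactly when (M1) and (M2) hold.

For the second claim, take $\mathcal Q=\mathcal Q(X)$. For small $u\in F\subseteq X$, oddness gives $k(u)\in b+X\subseteq W$. By analyticity this extends to the convex set $F\cap\operatorname{dom}k$. So $\mathcal Q$ is a flow partition and $F_*\subseteq X$. Both $b$ and the vectors of $F_*$ are constant on cells, and hence so is every $y\in\mathcal Y$. ∎

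The main step is to show that nonlinear agents admit no further mechanism. When $\kappa'(0)=0$, we need two theorems of number theory. For an odd integer $q\ge3$ and rational numbers $\xi,\eta,\omega$, they state:

- (Wiles, Taylor–Wiles [14]) If $\xi^q+\eta^q=\omega^q$, then $\xi\eta\omega=0$.
- (Darmon–Merel [15]) If $\xi^q+\eta^q=2\omega^q$, then $\xi=\eta$ or $\omega=0$.

**Proposition 5.** *Let $\mathcal Q$ be an edge partition, let $q\ge1$ be odd, and let $p\ge3$ be an integer. Suppose that $u^q,u^p\in W$ for all $u\in F$. Then $W=F\oplus\mathbb R\mathbf 1$. Moreover, either $W=X_{\mathcal P}$ for some vertex partition $\mathcal P$, or $F=X_{\mathcal P}^\dagger$ for some vertex partition with an involution fixing at most one cell.*

*Proof.* If $q\ge3$, we may take $p=q$. Let $d=\dim F$. If $d=0$, then $W=\mathbb R\mathbf 1$ by (3), so assume $d\ge1$.

*Step 1: blocks.* Let $Z$ be the set of vertices at which all vectors of $F$ vanish. Group the other vertices into blocks $V_1,\dots,V_r$ according to proportionality of the functionals $u\mapsto u_i$ on $F$. Choose one such functional $\lambda_a$ from each block. Then
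$$u=\sum_{a=1}^r\lambda_a(u)\,v_a\qquad(u\in F),$$
where $v_a$ has support exactly $V_a$. Each $v_a$ is rational, because $F$ is spanned by integer vectors. The $\lambda_a$ span the dual of $F$, so $r\ge d$.

By polarization, $W$ contains every product of $p$ vectors of $F$. Choose $\min(r,d+2)$ of the functionals so that they span the dual of $F$, and let $\lambda_a$ be any of them. Extend $\lambda_a$ to a basis from the chosen set. Some vector of $F$ annihilates the other $d-1$ basis functionals but not $\lambda_a$. At most two chosen functionals remain. Neither is proportional to $\lambda_a$, so each vanishes at some vector where $\lambda_a$ does not.

Multiply these at most three vectors, repeating one of them to obtain $p$ factors. The product lies in $W$, is a nonzero multiple of $v_a^p$ on $V_a$, and vanishes on $Z$ and on the other chosen blocks. The products for different $a$ are linearly independent, so $\min(r,d+2)\le d+1$ by (3). Hence $r\in\{d,d+1\}$, all blocks were chosen, and $v_a^p\in W$ for every $a$.

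*Step 2: the case $r=d+1$.* The vectors $v_a^p$ form a basis of $W$. Since $\mathbf 1\in W$, the set $Z$ is empty and each $v_a^p$ is constant on its block. So $W=X_{\mathcal P}$ for the partition into blocks. As $q$ is odd, $u^q\in W$ implies $u\in W$. Thus $F\subseteq W$, and (3) gives $W=F\oplus\mathbb R\mathbf 1$.

*Step 3: reduction of the case $r=d$.* Now the $v_a$ form a basis of $F$. Each sums to zero, so it takes both signs. By (3), the vectors $\mathbf 1,v_1^q,\dots,v_d^q$ form a basis of $W$. We claim that each $a$ satisfies one of the following:

(A) $|v_a|$ is constant on $V_a$.

(B) $V_a=\mathbb V$, and $v_a$ takes exactly two values.

The claim implies the proposition. If (A) holds for all $a$, then $v_a^q$ is a multiple of $v_a$, so $W=F\oplus\mathbb R\mathbf 1$. Also $F=X_{\mathcal P}^\dagger$, where the positive and negative parts of each block are paired, and $Z$ is the fixed cell if it is nonempty. If (B) holds for some $a$, then $d=1$ and $W=F\oplus\mathbb R\mathbf 1=X_{\mathcal P}$ for a two-cell partition.

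Fix $a$, and write $v=v_a$ and $x=v^q$. Since $x\in W$, the vector $\mathcal E^Tx$ has a constant value $\delta_Q$ on each class $Q$. Call $Q$ *active* if $\delta_Q\ne0$. An active class exists because $\mathcal G$ is connected. For an active class,
$$x^T\mathcal E\mathbf 1_Q=\delta_Q|Q|\ne0.$$
As $\mathcal E\mathbf 1_Q\in F$, it follows that
$$\mathcal E\mathbf 1_Q\text{ is a nonzero multiple of }v\text{ on }V_a\cup Z. \tag{8}$$
In particular, each active class touches every vertex of $V_a$.

*Step 4: the claim for $q=1$.* Write $v^p=\alpha\mathbf 1+\sum_{a'}\beta_{a'}v_{a'}$. If $V_a\ne\mathbb V$, summing over $\mathbb V\setminus V_a$ gives $\alpha=0$. Then $v^{p-1}=\beta_a$ on $V_a$, which gives (A).

If $V_a=\mathbb V$, the entries of $v$ are nonzero roots of $t^p-\beta_at-\alpha$. By Rolle's theorem there are at most three distinct values. Suppose there are three. An active class shows that each is at distance $\delta=|\delta_Q|$ from another, so they are $t-\delta,t,t+\delta$. Taking the second difference of the polynomial gives
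$$0=(t+\delta)^p+(t-\delta)^p-2t^p=2\sum_{j=1}^{\lfloor p/2\rfloor}\binom p{2j}t^{p-2j}\delta^{2j}.$$
Since $t\neq0$, all terms are nonzero and have the same sign. This is a contradiction, so (B) holds.

*Step 5: the claim for $q\ge3$.* Suppose first that an active class $Q$ contains an edge with an end in another block $V_{a'}$. Its other end lies in $V_a$, so $v_{a'}^q$ also changes along this edge. Since $v_{a'}^q\in W$, it changes along every edge of $Q$. Thus every edge of $Q$ joins $V_a$ to $V_{a'}$. By (8), $|x|=|\delta_Q|$ throughout $V_a$, which gives (A).

Otherwise all active classes lie within $V_a\cup Z$. Consider a connected component of the graph formed by the edges of an active class $Q$. The net degrees sum to zero on it, so $x$ takes both signs there by (8). The values of $x$ on the component form an arithmetic progression of rational $q$-th powers with difference $|\delta_Q|$. By the Darmon–Merel theorem, every interior term of this progression is zero. The set of values is therefore
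$$\{-|\delta_Q|,\,0,\,|\delta_Q|\}\qquad\text{or}\qquad\{-\xi^q,\eta^q\}\ \text{ with }\ \xi,\eta>0,\quad \xi^q+\eta^q=|\delta_Q|.$$

If some active class $Q$ has a component of the first kind, then $|\delta_Q|$ is a rational $q$-th power. Fermat's Last Theorem excludes components of the second kind in $Q$, and (A) follows.

It remains to treat the case where all components of all active classes are of the second kind. For each active $Q$, translation by $|\delta_Q|$ then maps the set of negative values of $x$ onto the set of positive values. Hence $|\delta_Q|=x_+-x_-$, where $x_+$ is the largest positive value and $x_-$ is the largest negative value. Every edge thus joins either equal values, or a positive and a negative value differing by $x_+-x_-$. So no edge joins the set $\{i:x_i\in\{x_+,x_-\}\}$ to its complement. By connectivity this set is $\mathbb V$, which gives (B). ∎

**Theorem 4.** *Under Assumption 2, the flow-exchangeability classes are as follows.*

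(i) *If $\kappa$ is linear, then $\mathcal Q_*$ is the coarsest edge partition with $\mathcal E^Tb\in U$ and $\mathcal E^T\mathcal EU\subseteq U$. Two agents are flow-exchangeable if and only if they have equal net degrees in every class of $\mathcal Q_*$.*

(ii) *If $\kappa$ is odd and nonlinear, the classes form the coarsest vertex partition that is equitable or mirror-equitable.*

(iii) *If $\kappa$ is not odd, the classes form the coarsest equitable partition.*

*Every steady-state output is constant on these classes, for all MEIP controllers respecting the coloring. For almost all controllers (6), the classes are exactly the clusters. For rational $b$, they can be computed in polynomial time.*

*Proof.* Let $S$ be the set of exponents with nonzero coefficients in the Taylor series of $\kappa$ at $0$. By Proposition 2, $b+\kappa(tu)\in W_*$ for $u\in F_*$ and small $t$. Hence
$$b\in W_*,\qquad u^s\in W_*\quad(u\in F_*,\ s\in S). \tag{9}$$
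The exponent $q=\min S$ is odd because $\kappa$ is monotone.

If $\kappa$ is linear, (9) and (3) give $W_*=F_*\oplus\mathbb R\mathbf 1$. If $\kappa$ is nonlinear, then $S$ contains some $p\ge3$. Indeed, a polynomial with a maximally monotone graph must have domain $\mathbb R$, and a quadratic is not monotone on $\mathbb R$. Proposition 5 then applies and again gives $W_*=F_*\oplus\mathbb R\mathbf 1$.

We have $\mathcal Y=\{b+\kappa(u):u\in F_*\cap\operatorname{dom}k\}\subseteq W_*$. The function $\kappa$ is injective, being monotone, analytic and nonconstant. If $i\sim j$, taking $u=0$ gives $b_i=b_j$, and then $u_i=u_j$ for all $u\in F_*$. Therefore
$$i\sim j\iff u_i=u_j\text{ for all }u\in F_*\iff w_i=w_j\text{ for all }w\in W_*. \tag{10}$$
Together with Proposition 2(iii), this proves (i).

Let $\kappa$ be nonlinear. By (10), the classes are the cells of the partition $\mathcal P$ given by Proposition 5. If $W_*=X_{\mathcal P}$, then $\mathcal P$ is equitable by (5), (9) and Proposition 3. If $F_*=X_{\mathcal P}^\dagger$, then $\mathcal P$ is mirror-equitable by (5), (9) and Proposition 4. By the same propositions, every equitable partition refines $\mathcal P$, and so does every mirror-equitable partition when $\kappa$ is odd. This proves (ii).

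For (iii), it suffices to show that $W_*=X_{\mathcal P}$ also when $F_*=X_{\mathcal P}^\dagger$. This is clear if $F_*=0$. Otherwise take a cell $A\ne A^\dagger$ and an even $s\in S$. By (9),
$$\mathbf 1_{A\cup A^\dagger}=(\mathbf 1_A-\mathbf 1_{A^\dagger})^s=\alpha\mathbf 1+u\quad\text{for some }\alpha\in\mathbb R,\ u\in X_{\mathcal P}^\dagger.$$
Adding the values on $A$ and $A^\dagger$ gives $\alpha=1$. Any further cell $B$ would give $\alpha=0$ in the same way. So $\mathcal P=\{A,A^\dagger\}$ and $W_*=X_{\mathcal P}$.

The statements about steady-states follow from Theorems 2 and 3, since Assumption 2 implies Assumption 1. To compute the classes, replace $\kappa$ by $u$, $u+u^3$ or $u+u^2+u^3$ according to the case. The refinement (4) then compares polynomials of degree at most three in at most $m$ variables, for at most $m$ rounds. The classes are read off from (10). ∎

Part (iii) identifies the best conclusion available from the data used in Theorem 1, namely the colored graph and the weak equivalence classes of the agents. Proposition 3 guarantees clustering on the coarsest equitable partition. Taking $\kappa$ not odd, with a different offset for each weak equivalence class, shows that nothing more can be guaranteed.

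**Example 2.** Theorem 4 fails if $\kappa$ is only $C^1$. Take $\kappa(u)=u|u|$, $b=0$ and one color. A top vertex points to three of four middle vertices. These three point to three leaves each, the fourth points to two leaves, and the middle vertices lie on a directed cycle. The three levels have net degrees $3,2,-1$.

A common flow $t$ on the edges outside the cycle gives the outputs $-t|t|\,(9,4,-1)$, which are equally spaced. For any continuous increasing $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)\ne0$, the equation $t=\gamma(-5t|t|)$ has a nonzero solution. So the clusters are the three levels. This partition is not equitable, because one middle vertex has no edge from the top. It is not mirror-equitable, because paired cells would need opposite net degrees.

## IV. Case Studies

In both studies there is one color, $b=0$, and the controller is a generic member of (6).

### A. Three Patterns on One Graph

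Let $\mathbb V=\{-1,0,1\}^N$, with an edge for each step that raises one coordinate by $1$. Write $\sigma_i$ for the coordinate sum of $i$. The net degree of $i$ is $-\sigma_i$, and its total degree is $N$ plus its number of zero coordinates. These two numbers determine $i$ up to a permutation of coordinates. Hence there are $\binom{N+2}2$ orbits. Consider the output-strictly MEIP agents $\dot x=-f(x)+u$, $y=x$, for the three functions $f$ in the table below.

For linear $f$, the identity $\mathcal E^T\mathcal E\mathbf 1=\mathbf 1$ shows that $\mathcal Q_*$ has one class. The clusters are the level sets of $\sigma$.

In an equitable partition, the net degree is constant on each cell. Hence no edge lies inside a cell, and the total degree is constant on it too. So each cell lies in one orbit, and the clusters for non-odd $f$ are the orbits.

The same argument applies to the non-fixed cells of a mirror-equitable partition, while a fixed cell must lie in $\{\sigma=0\}$. Conversely, merging the $\lfloor N/2\rfloor+1$ orbits with $\sigma=0$ gives a mirror-equitable partition with $A^\dagger=-A$. Here (M1) holds because negation reverses edges, and (M2) holds because $-i$ is a permutation of $i$ when $\sigma_i=0$.

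| $f(x)$ | Number of clusters | $N=3$ |
|---|---|---|
| $x$ | $2N+1$ | 7 |
| $x+x^3$ | $\binom{N+2}2-\lfloor N/2\rfloor$ | 9 |
| $x+\exp(x)-1$ | $\binom{N+2}2$ | 10 |

The weak automorphism group is the same in all three rows.

### B. Cluster Synthesis with Fewer Edges

A connected graph with orbits of sizes $r_1,\dots,r_h$ has at least
$$\min_{\mathcal T}\sum_{\{a,a'\}\in\mathcal T}\operatorname{lcm}(r_a,r_{a'})$$
edges, where $\mathcal T$ ranges over the trees on $h$ vertices [4, Theorem 2].

Under Assumption 2 with $\kappa$ not odd, this bound holds for every graph whose generic clusters have these sizes, whether or not it has symmetries. By Theorem 4 and (E2), the number of edges between two clusters is a multiple of both sizes. One then sums over a spanning tree of the quotient graph, as in [4].

Odd agents can do better. For the sizes $r,s,r$, with $s\ge3$ coprime to $r$, the bound is $r+rs$. Take a directed cycle on $s$ vertices. Add $r$ vertices pointing to one vertex of the cycle, and $r$ more to which that vertex points. The three sets form a mirror-equitable partition, with the cycle as its fixed cell. Their net degrees are distinct, so by Proposition 4 and (10) they are exactly the clusters whenever $\kappa$ is odd, including the linear case. This graph has $2r+s=n$ edges. For $s=r+1$, any graph with orbits of these sizes needs at least $r^2+2r\sim n^2/9$ edges.

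## V. Conclusion

Flow partitions extend symmetry-induced clustering to a criterion that is sufficient for MEIP networks under Assumption 1. For fixed analytic agents and almost all controllers (6), the criterion is also necessary. For agents sharing a nonconstant analytic map up to offsets, it reduces to one of three combinatorial patterns, and this classification fails for $C^1$ maps. We have not treated MIMO agents, a converse for non-analytic relations, or the minimum number of edges needed to synthesize arbitrary cluster sizes with linear or odd agents.

## References

[1] M. Sharf and D. Zelazo, "Symmetry-induced clustering in multi-agent systems using network optimization and passivity," *Proc. 27th Mediterranean Conf. on Control and Automation*, pp. 19–24, 2019. arXiv:1902.03410.

[2] M. Arcak, "Passivity as a design tool for group coordination," *IEEE Trans. Automatic Control*, vol. 52, 2007.

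[3] M. Bürger, D. Zelazo and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, pp. 2051–2061, 2014.

[4] M. Sharf and D. Zelazo, "Cluster assignment in multi-agent systems: Sparsity bounds and fault tolerance," arXiv:2211.01316, 2022.

[5] I. Stewart, M. Golubitsky and M. Pivato, "Symmetry groupoids and patterns of synchrony in coupled cell networks," *SIAM J. Applied Dynamical Systems*, vol. 2, 2003.

[6] M. T. Schaub et al., "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 094821, 2016.

[7] J. M. Neuberger, N. Sieben and J. W. Swift, "Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems," arXiv:1805.04144, 2018.

[8] M. Grohe, K. Kersting, M. Mladenov and E. Selman, "Dimension reduction via colour refinement," *Proc. European Symposium on Algorithms*, 2014.

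[9] B. Zhu and Z. Chen, "Exact instance compression for convex empirical risk minimization via color refinement," arXiv:2602.00437, 2026.

[10] M. Golubitsky, I. Stewart and A. Török, "Patterns of synchrony in coupled cell networks with multiple arrows," *SIAM J. Applied Dynamical Systems*, vol. 4, 2005.

[11] R. Joly and M. Percie du Sert, "Generic balanced synchrony patterns in network dynamics," *Portugaliae Mathematica*.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[13] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[14] A. Wiles, "Modular elliptic curves and Fermat's Last Theorem," and R. Taylor and A. Wiles, "Ring-theoretic properties of certain Hecke algebras," *Annals of Mathematics*, vol. 141, 1995.

[15] H. Darmon and L. Merel, "Winding quotients and some variants of Fermat's Last Theorem," *J. reine angew. Math.*, vol. 490, pp. 81–100, 1997.
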